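# Approximately low-rank covariance matrix estimation with missing observations at the complete-data rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a $p\times p$ covariance matrix $\Sigma$ from $n$ vectors whose entries are each observed with probability $\delta$. The known effective-rank bounds replace $n$ by $\delta^2n$, a loss that is unavoidable in the worst case. We show that it comes only from the part of $\Sigma$ not captured by an incoherent subspace of dimension about $\delta\min(n,p)$. Under a fourth moment assumption, we prove dimension-free oracle inequalities in the spectral and Frobenius norms. They hold for every $\Sigma$ and contain the best known bound. When the uncaptured part is small, they give the complete-data rate, with no factor depending on $\delta$ and no logarithm. A polynomial-time version loses only the square root of a logarithm. Minimax lower bounds show that the new spectral norm rate is sharp.

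## 1. Introduction

Consider independent copies $X_1,\dots,X_n$ of a centered random vector $X\in\mathbb R^p$ with covariance matrix $\Sigma\neq0$. The data are
$$Y_i^{(j)}=\delta_{i,j}X_i^{(j)},\qquad 1\le i\le n,\ 1\le j\le p,$$
where the $\delta_{i,j}$ are i.i.d. Bernoulli variables with known parameter $\delta\in(0,1]$, independent of the $X_i$. We know which entries are missing, and we want to recover $\Sigma$.

Lounici [15] started from the unbiased estimator $\tilde\Sigma_n$ obtained by dividing the diagonal of $n^{-1}\sum_iY_i\otimes Y_i$ by $\delta$ and its other entries by $\delta^2$. For sub-gaussian $X$, he proved oracle inequalities for a nuclear norm penalized version of $\tilde\Sigma_n$. Their spectral norm rate is $\|\Sigma\|_\infty\sqrt{\mathbf r(\Sigma)\log(2p)/(\delta^2n)}$, where $\mathbf r(\Sigma)=\operatorname{tr}(\Sigma)/\|\Sigma\|_\infty$ is the effective rank. Klochkov and Zhivotovskiy [12] replaced $p$ by $\mathbf r(\Sigma)$ in the logarithm. See [16, 18, 19] for other observation schemes.

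The best general bound that we know of is due to Abdalla [1]. Under a fourth moment assumption, his estimator satisfies
$$\|\hat\Sigma-\Sigma\|_\infty\le C\|\Sigma\|_\infty\sqrt{\frac{\mathbf r(\Sigma)+t}{\delta^2n}}\tag{1.1}$$
with probability at least $1-e^{-t}$. That estimator does not need to know $\delta$, but it is not computationally tractable. For $\delta=1$, (1.1) is the Gaussian rate of Koltchinskii and Lounici [13].

The factor $\delta^2$ is necessary in the worst case [15, Theorem 2]. However, the least favorable distributions have almost independent coordinates. In the applications that motivate low-rank models, coordinates are strongly correlated, and a missing entry can often be predicted from the observed ones.

The matrix $\tilde\Sigma_n$ cannot take full advantage of this. Let $u$ be a leading unit eigenvector of $\Sigma$. Then $\tilde\Sigma_nu$ is an average of i.i.d. vectors with mean $\Sigma u$, each coordinate of which is nonzero with probability at most $\delta$. By the Cauchy–Schwarz inequality, for every distribution of $X$,
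$$\mathbb E\|\tilde\Sigma_n-\Sigma\|_\infty^2\ge\frac{1-\delta}{\delta n}\|\Sigma\|_\infty^2 .\tag{1.2}$$

The closest work that does use prediction is that of Zhu, Wang and Samworth [25] on principal component analysis. In a spiked model, they found that the effective sample size of the weighted estimator is $\delta n$ or $\delta^2n$ according to the signal strength (see also [2]). They then proposed an iterative imputation method and proved its local convergence for noiseless, exactly low-rank, incoherent data. Matrix completion also exploits incoherence [3, 8, 9, 11, 24], but those results are formulated around a matrix of given rank and do not give effective-rank bounds for an arbitrary $\Sigma$.

We prove that, for every $\Sigma$, the rate (1.1) at a fixed confidence level can be improved to one whose leading term is
$$\sqrt{\frac1n\Big(\|\Sigma\|_\infty+\frac{\max_j\Sigma_{jj}}{\delta}\Big)\Big(\operatorname{tr}(\Sigma)+\frac{\tau(\Sigma)}{\delta}\Big)} .\tag{1.3}$$
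Roughly, $\tau(\Sigma)\le\operatorname{tr}(\Sigma)$ is the variance left outside the best incoherent subspace of dimension $\delta\min(n,p)$. The main point is that $1/\delta$ multiplies $\tau(\Sigma)$ rather than the whole trace. For approximately low-rank incoherent matrices, $\delta$ disappears from the rate, and the error falls below the barrier (1.2). No eigengap, condition number or initial estimate is involved.

Our procedure predicts each vector from some of its observed entries and corrects the bias with the remaining ones, as in augmented inverse probability weighting [20]. A better predictor gives a less noisy estimate of $\Sigma$, from which a semidefinite program produces a still better predictor. We show that this loop contracts from any starting point.

Section 2 fixes notation and recalls three known inequalities. Section 3 gives the oracle inequalities and the procedure. Section 4 gives the lower bounds, and the proofs are collected in Section 5.

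## 2. Tools and definitions

We write $|x|_2$ for the Euclidean norm and $x\otimes y=xy^\top$. The nuclear, Frobenius and spectral norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. We set $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\operatorname{sym}(A)=(A+A^\top)/2$. The cone of positive semidefinite matrices is $\mathcal S_p$, and $\sigma_1(A)\ge\dots\ge\sigma_p(A)$ are the eigenvalues of $A\in\mathcal S_p$. Real functions act on symmetric matrices through their eigenvalues.

Let $\phi(x)=e^x-1-x\ge0$. Catoni's function [4], $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$, is odd and satisfies
$$x-x^2/2\le\psi(x)\le\log(1+x+x^2/2).\tag{2.1}$$

The first inequality is Corollary 3.3 of [21], applied successively to each summand.

**Proposition 1.** *If $H_1,\dots,H_m$ are independent symmetric random matrices with $\mathbb Ee^{H_i}$ finite, and $A$ is a fixed symmetric matrix, then*
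$$\mathbb E\operatorname{tr}\exp\Big(A+\sum_iH_i\Big)\le\operatorname{tr}\exp\Big(A+\sum_i\log\mathbb Ee^{H_i}\Big).$$

The second is the PAC-Bayesian inequality, see [5].

**Proposition 2.** *Let $\pi_0$ be a probability measure and $f$ a jointly measurable random function with $\mathbb Ee^{f(y)}\le1$ for every $y$. With probability at least $1-e^{-x}$, we have $\int f\,d\pi\le\mathrm{KL}(\pi,\pi_0)+x$ for all probability measures $\pi$ for which the integral exists.*

The third is Theorem II.13 of [6].

**Proposition 3.** *With probability at least $1-2e^{-x^2/2}$, all singular values of an $m\times d$ standard Gaussian matrix, $m\ge d$, are within $\sqrt d+x$ of $\sqrt m$.*

## 3. Oracle inequalities

We work under the assumption of [1], which is weaker than the sub-gaussian assumption of [15].

**Assumption 1.** *For a known $\kappa\ge1$ and all $u\in\mathbb R^p$, $\ \mathbb E\langle X,u\rangle^4\le\kappa\,(\mathbb E\langle X,u\rangle^2)^2$.*

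Constants $c,C,c_0,C_0,\dots$ are positive and depend at most on $\kappa$. Fix $t\ge1$ and, for a small enough $c_0<1$, put
$$L=\lceil\log(e/\delta)\rceil,\qquad\mu=\frac{\delta}{1600L},\qquad k=\Big\lfloor\frac{c_0\,\delta n}{L(L+t)}\Big\rfloor ,$$
$$\mathcal F=\{B:\ 0\preceq B\preceq I,\ \operatorname{tr}(B)\le k,\ \max_jB_{jj}\le\mu\}.$$
This is the Fantope relaxation of the projectors of rank at most $k$ (see [23]), restricted by an incoherence condition as in [3]. Define
$$\tau(\Sigma)=\min_{B\in\mathcal F}\langle I-B,\Sigma\rangle,\qquad\mathbf a=\|\Sigma\|_\infty+\frac{\max_j\Sigma_{jj}}\delta,\qquad\mathbf b=\operatorname{tr}(\Sigma)+\frac{\tau(\Sigma)}\delta .$$
Every $B\in\mathcal F$ satisfies $(I-B)^2\preceq I-B$ and has columns of squared norm at most $\mu$. Ky Fan's principle and the decomposition $X=BX+(I-B)X$ give
$$\sum_{j>k}\sigma_j(\Sigma)\le\tau(\Sigma)\le\operatorname{tr}(\Sigma),\qquad\max_j\Sigma_{jj}\le2\mu\|\Sigma\|_\infty+2\tau(\Sigma).\tag{3.1}$$

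Our main result concerns the randomized estimator $\hat\Sigma$ defined at the end of this section. Besides the data, it uses only $\delta$, $\kappa$ and $t$. It comes in two versions.

**Theorem 1.** *Let Assumption 1 hold and let*
$$\delta n\ge C_0(L+t).\tag{3.2}$$
*Then, with probability at least $1-e^{-t}$,*
$$\|\hat\Sigma-\Sigma\|_\infty\le\lambda,\qquad\|\hat\Sigma-\Sigma\|_2^2\le\inf_{S\in\mathcal S_p}\big\{\|S-\Sigma\|_2^2+2\lambda^2\operatorname{rank}(S)\big\},\tag{3.3}$$
*where the data-driven parameter $\lambda$ satisfies, for version (a),*
$$\lambda\le C\Big(\sqrt{\frac{\mathbf a(\mathbf b+t\mathbf a)}n}+\frac{\mathbf b}n\Big),\tag{3.4}$$
*and, for the polynomial-time version (b),*
$$\lambda\le C\Big(\sqrt{\frac{\mathbf a\mathbf b}n}+\frac{\mathbf b}n\Big)\sqrt{t+\log(e+\mathbf b/\mathbf a)} .\tag{3.5}$$

1. We always have $\mathbf a\le2\|\Sigma\|_\infty/\delta$ and $\mathbf b\le2\operatorname{tr}(\Sigma)/\delta$. If $\delta^2n\ge C(\mathbf r(\Sigma)+t)$, then (3.2) holds and (3.4) implies (1.1). Outside this range, the zero matrix already satisfies (1.1).

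2. Since $\mathbf b/\mathbf a\le2p$, version (b) with $t=\log(2p)$ contains the oracle inequalities of [15, Corollary 1], under weaker conditions on $X$ and on $n$.

3. Version (a) includes a minimax fit for which we know no efficient algorithm, as is also the case in [1]. Version (b) needs only spectral decompositions and convex programs of polynomial size, which we regard as solved exactly.

If $\mathbf a\le2\|\Sigma\|_\infty$ and $\mathbf b\le2\operatorname{tr}(\Sigma)$, the missing entries cost only a constant factor.

**Corollary 1.** *In the setting of Theorem 1, let $n\ge\mathbf r(\Sigma)$ and $\max_j\Sigma_{jj}\le\delta\|\Sigma\|_\infty$. Suppose that some orthogonal projector $P$ satisfies*
$$\operatorname{rank}(P)\le k,\qquad\max_jP_{jj}\le\mu,\qquad\langle I-P,\Sigma\rangle\le\delta\operatorname{tr}(\Sigma).$$
*Then, with probability at least $1-e^{-t}$, version (a) satisfies (3.3) with*
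$$\lambda\le C\|\Sigma\|_\infty\sqrt{\frac{\mathbf r(\Sigma)+t}{n}} .$$

When the projector onto the range of $\Sigma$ belongs to $\mathcal F$, all the conditions of the corollary hold, whatever the nonzero eigenvalues.

Full-rank matrices are covered too. Suppose that $\sigma_j(\Sigma)=j^{-\alpha}$ with $\alpha>1$, and that the unit eigenvectors have entries of size at most $\sqrt{2/p}$. Take for $P$ the projector on the first $k\wedge\lfloor\mu p/2\rfloor$ of them. The corollary applies as soon as $n\wedge p\ge C_\alpha L(L+t)\delta^{-\alpha/(\alpha-1)}$, where $C_\alpha$ depends on $\alpha$ and $\kappa$. For $\alpha=3$, $p=n$, $\delta=n^{-0.6}$ and fixed $t$, our error is $O(n^{-1/2})$. In the same case the bound (1.1) diverges, and by (1.2) the root mean square error of $\tilde\Sigma_n$ is at least of order $n^{-1/5}$.

### The procedure

**Imputation.** Let $q=\delta/(4L)$. From the mask of each observation we generate independent diagonal masks $D_0,\dots,D_L,D_0',\dots,D_L'$, supported on the observed entries. Their diagonal entries are independent Bernoulli variables, with parameter $\delta/4$ for $D_0,D_0'$ and $q$ for the others.

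This is possible because, for a given entry, the probability $\delta'$ that these $2L+2$ variables are not all zero is at most $\delta$. If the entry is observed, then with probability $\delta'/\delta$ we draw them conditionally on not all being zero. In all other cases we set them to zero.

Given $B\in\mathcal F$, set $M^0=0$ and
$$M^\ell=B\big(M^{\ell-1}+q^{-1}D_\ell(X-M^{\ell-1})\big),\qquad 1\le\ell\le L,$$
$$M=M^L,\qquad W=\frac4\delta D_0(X-M),\qquad Z=M+W .$$
Define $M',W',Z'$ in the same way from the primed masks. Only observed entries are used. Reducing a residual geometrically with fresh masks is the idea of Gross's golfing scheme [8]; see also [11].

**Scale estimates.** The median of means, $\mathrm{MOM}$, of a list of numbers is a median of its averages over disjoint blocks of length $\lceil640\kappa/\delta\rceil$. On a given subsample, put
$$\hat b(B)=2\,\mathrm{MOM}\big(|W_i|_2^2+\delta^{-1}|Y_i|_2^2\big).$$
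On a subsample of size $N$, put
$$\Phi(x)=\max_{A\in\mathcal S_p,\ \operatorname{tr}(A)=1}\ \frac1N\sum_i\min\Big(1,\frac{Y_i^\top AY_i}{\delta^2x}\Big),$$
$$\hat a_1=\inf\Big\{x>0:\Phi(x)\le\frac1{16\kappa}\Big\},\qquad\hat a_2=\max_j\mathrm{MOM}\big((Y_i^{(j)}/\delta)^2\big),\qquad\hat a=8\hat a_1+130\kappa\hat a_2 .$$
A step that would divide by a vanishing scale estimate returns the zero matrix.

Split the data into three subsamples of size $N=\lfloor n/3\rfloor$. Let $J=L+\lceil t\rceil$, $m=\lfloor N/(2J)\rfloor$ and $\nu=\sqrt{kL/(\delta m)}$.

**Step 1 (first subsample).** Start from $B_0=0$. If $k=0$, set all $B_j=0$. Otherwise, for $j=1,\dots,J$, take two new batches of $m$ observations and impute them with $B_{j-1}$. Compute $\eta=\nu/\hat b(B_{j-1})$ on the first batch. On the second, compute
$$G=\frac1m\sum_i\operatorname{sym}(M_i\otimes Z_i'+M_i'\otimes W_i)+\frac1{m\eta}\sum_i\psi\big(\eta\operatorname{sym}(W_i\otimes W_i')\big),$$
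and let $B_j$ maximize $\langle B,G\rangle$ over $\mathcal F$.

**Step 2 (second subsample).** Compute $\hat a$ and $\hat b(B_0),\dots,\hat b(B_J)$. Let $\hat B$ be an iterate with the smallest value, and call this value $\hat b$. Put $\beta=\hat b/\hat a$.

**Step 3 (third subsample).** Impute with $\hat B$ and form a robust average $\bar\Sigma$ of the matrices $Z_i\otimes Z_i'$.

- *Version (a), after Catoni and Giulini [5].* Let $\eta=\hat a^{-1}\sqrt{(\beta+t)/N}$, let $\pi_{u,v}$ be the product of the Gaussian laws $\mathcal N(u,I/\beta)$ and $\mathcal N(v,I/\beta)$, and let
$$\mathcal E(u,v)=\frac1{N\eta}\sum_i\int\psi\big(\eta\langle y,Z_i\rangle\langle y',Z_i'\rangle\big)\,d\pi_{u,v}(y,y').$$
Take a symmetric $\bar\Sigma$ minimizing $\sup_{|u|_2=|v|_2=1}|u^\top\bar\Sigma v-\mathcal E(u,v)|$, and set $\lambda=C_1\sqrt{\hat a(\hat b+t\hat a)/n}$.

- *Version (b), after Minsker [17].* Let $x=C_2(t+\log(e+\beta))$ and $\eta=\sqrt{x/(N\hat a\hat b)}$. Take $\bar\Sigma=(N\eta)^{-1}\sum_i\psi(\eta\operatorname{sym}(Z_i\otimes Z_i'))$ and $\lambda=C_1\sqrt{\hat a\hat bx/n}$.

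**Step 4.** As in [15], set
$$\hat\Sigma=\operatorname*{argmin}_{S\in\mathcal S_p}\ \|\bar\Sigma-S\|_2^2+\lambda\|S\|_1 .$$

We measure the quality of a fixed $B\in\mathcal F$ by
$$b(B)=\operatorname{tr}(\Sigma)+\delta^{-1}\langle(I-B)^2,\Sigma\rangle=\operatorname{tr}(\Sigma)+\delta^{-1}\mathbb E|X-BX|_2^2 .$$
The core of the paper is the analysis of Steps 1 and 2.

**Proposition 4.** *Under the assumptions of Theorem 1, with probability at least $1-e^{-t}/2$,*
$$b(\hat B)\le\hat b\le C\mathbf b,\qquad\mathbf a\le\hat a\le C(\mathbf a+\mathbf b/n).$$

## 4. Lower bounds

In this section $X$ is Gaussian, $\kappa=3$, and $\mathbb P_\Sigma$ is the law of the data, masks included. Infima are over all estimators, randomized or not. Both results concern the spectral norm at a fixed confidence level.

We first show that the dependence of (1.3) on its four parameters is optimal. Let
$$\mathcal C(r,s,\theta)=\{\Sigma\in\mathcal S_p:\ \|\Sigma\|_\infty\le1,\ \operatorname{tr}(\Sigma)\le r,\ \max_j\Sigma_{jj}\le s,\ \tau(\Sigma)\le\theta\}.$$
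By (3.1), we lose only constant factors by assuming
$$0\le\theta\le r\le k+\theta,\qquad0<s\le1\wedge(\delta+\theta).\tag{4.1}$$

**Theorem 2.** *Assume (4.1), $k\ge2$, $1\le r\le\delta n$ and $p\ge10r/(s\wedge\mu)$. If $s>\delta$, assume also that $\delta^2n\ge1$. Then*
$$\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal C(r,s,\theta)}\mathbb P_\Sigma\bigg(\|\hat\Sigma-\Sigma\|_\infty\ge c\min\Big\{1,\sqrt{\frac{(1+s/\delta)(r+\theta/\delta)}n}\Big\}\bigg)\ge\frac14 .$$

Here $r+\theta/\delta\le2n$. Hence, under (3.2) with $t=2$, this rate is attained up to a constant by version (a), or by the zero estimator when the minimum equals one.

Next we show that the dimension $\delta(n\wedge p)$ implicit in $\tau(\Sigma)$ is the right one for every eigenvalue profile. Fix $1=\gamma_1\ge\dots\ge\gamma_p\ge0$, put $T(d)=\sum_{j>d}\gamma_j$, and assume $T(0)\le\delta(n\wedge p)$. For a large absolute constant $C_3$, let $\mathcal D(\gamma)$ be the set of $\Sigma\in\mathcal S_p$ such that:

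- $\sigma_j(\Sigma)\le\gamma_j$ and $\Sigma_{jj}\le T(0)/p$ for all $j$;
- for every integer $d\ge\log(2p)$, some orthogonal projector $P$ of rank at most $d$ satisfies $\max_jP_{jj}\le C_3d/p$ and $\langle I-P,\Sigma\rangle\le T(d)$.

Let $d_-=k\wedge\lfloor\mu p/C_3\rfloor$. If $d_-\ge\log(2p)$, the right-hand side of (3.4) on this class is at most
$$C\sqrt{\frac{T(0)+t}n+\frac{T(d_-)}{\delta n}} .$$
The first term is the complete-data rate, and the second is the price of the missing entries.

**Theorem 3.** *Let $d_+=\lceil C_4(\delta(n\wedge p)+\log(2np))\rceil$, with $C_4$ a large absolute constant. Then*
$$\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal D(\gamma)}\mathbb P_\Sigma\bigg(\|\hat\Sigma-\Sigma\|_\infty\ge c\sqrt{\frac{T(d_+)}{\delta n}}\bigg)\ge\frac15 .$$

For fixed $t$, the indices $d_-$ and $d_+$ differ by logarithmic factors. We do not know whether this gap can be closed.

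## 5. Proofs

We write $\tau=\tau(\Sigma)$.

### 5.1. Two preliminary lemmas

**Lemma 1.** *Fix $B\in\mathcal F$, and let $b=b(B)$ and $\Gamma=\mathbb EZ\otimes Z$. Then:*

*(i) $\mathbb E|M-BX|_2^2\le\delta b/200$ and $\mathbb E|X-M|_2^2\le1.01\,\delta b$.*

*(ii) $\mathbb EZ\otimes Z'=\Sigma$, $\ \|\Gamma\|_\infty\le13\mathbf a$ and $\operatorname{tr}(\Gamma)\le5b$.*

*(iii) $\mathbb E|W|_2^2\le5b$, and $\mathbb EW^\top B'W\le2\delta b$ for all $B'\in\mathcal F$.*

*(iv) For $U\in\{M,W,Z\}$, $U'\in\{M',W',Z'\}$ and $A,A'\in\mathcal S_p$,*
$$\mathbb E\big[(U^\top AU)(U'^\top A'U')\big]\le\kappa\,\mathbb E[U^\top AU]\ \mathbb E[U'^\top A'U'].$$

*Proof.* Put $\zeta^\ell=M^\ell-BX=B(q^{-1}D_\ell-I)(X-M^{\ell-1})$. Given $X$ and the earlier masks, $\zeta^\ell$ is centered. Hence the matrices $Q_\ell=\mathbb E(X-M^\ell)\otimes(X-M^\ell)$ satisfy $Q_0=\Sigma$ and
$$Q_\ell=(I-B)\Sigma(I-B)+\mathbb E\zeta^\ell\otimes\zeta^\ell,\qquad\mathbb E\zeta^\ell\otimes\zeta^\ell=(q^{-1}-1)B\operatorname{diag}(Q_{\ell-1})B .\tag{5.1}$$
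Let $\alpha=\mu/q=1/400$. Taking traces gives $\mathbb E|\zeta^\ell|_2^2\le\alpha\operatorname{tr}(Q_{\ell-1})$. By induction, and since $\alpha^{L-1}\le\delta$,
$$\mathbb E|\zeta^L|_2^2\le\frac\alpha{1-\alpha}\mathbb E|X-BX|_2^2+\alpha^L\operatorname{tr}(\Sigma)\le2\alpha\delta b .$$
Thus $\operatorname{tr}(Q_L)\le\mathbb E|X-BX|_2^2+\delta b/200$, and (i) follows.

The diagonal entries of $(I-B)\Sigma(I-B)$ are at most $2\max_j\Sigma_{jj}+2\mu\|\Sigma\|_\infty\le2\delta\mathbf a$. So (5.1) gives
$$\max_j(Q_\ell)_{jj}\le2\delta\mathbf a+\alpha\max_j(Q_{\ell-1})_{jj},$$
whence $\max_j(Q_L)_{jj}\le3\delta\mathbf a$. Averaging over $D_0$, we find
$$\Gamma=\Sigma+(4/\delta-1)\operatorname{diag}(Q_L),\qquad\mathbb EW\otimes W=Q_L+(4/\delta-1)\operatorname{diag}(Q_L).$$
The inequalities in (ii) and (iii) follow; for the last one, note that $\mathbb EW^\top B'W\le(1+4\mu/\delta)\operatorname{tr}(Q_L)$. Given $X$, the vectors $Z$ and $Z'$ are independent with mean $X$, so $\mathbb EZ\otimes Z'=\Sigma$.

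For fixed masks, $U$ is linear in $X$. Therefore $\mathbb E[U^\top AU\mid X]$ is a sum of squares of linear forms in $X$. By Minkowski's inequality and Assumption 1, its $L_2$ norm is at most $\sqrt\kappa$ times its mean. The same holds for $U'$. Conditional independence and the Cauchy–Schwarz inequality give (iv). ∎

The next lemma combines Minsker's argument [17] with the intrinsic dimension device of Hsu, Kakade and Zhang [10].

**Lemma 2.** *Let $H_1,\dots,H_m$ be i.i.d. symmetric matrices with $V=\mathbb EH_1^2$ finite, let $\eta>0$, and put*
$$F_\pm=\pm\sum_i\big(\psi(\eta H_i)-\eta\mathbb EH_1\big)-\tfrac12m\eta^2V .$$
*Then $\mathbb E\operatorname{tr}\phi(F_\pm)\le m\eta^2\operatorname{tr}(V)$.*

*Proof.* Since $\psi$ is odd, it suffices to treat $F_+$. By (2.1) and $\log A\preceq A-I$,
$$\log\mathbb Ee^{\psi(\eta H_1)}\preceq\eta\mathbb EH_1+\eta^2V/2 .$$
Proposition 1 and the monotonicity of the trace exponential give $\mathbb E\operatorname{tr}e^{F_+}\le p$. Hence $\mathbb E\operatorname{tr}\phi(F_+)\le-\mathbb E\operatorname{tr}F_+$, and the lower bound in (2.1) concludes. ∎

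We shall use it with $H=\operatorname{sym}(U\otimes U')$, where $(U,U')$ is $(W,W')$ or $(Z,Z')$. Since $\operatorname{sym}(A)^2\preceq(AA^\top+A^\top A)/2$, Lemma 1(iv) gives
$$\mathbb EH^2\preceq\kappa\,\mathbb E|U|_2^2\ \mathbb EU\otimes U .\tag{5.2}$$

### 5.2. Proof of Theorem 1

Condition on the first two subsamples and assume that the event of Proposition 4 holds. By Lemma 1, $\|\Gamma\|_\infty\le13\hat a$ and $\operatorname{tr}(\Gamma)\le5\hat b$. We claim that, with conditional probability at least $1-e^{-t}/2$,
$$\|\bar\Sigma-\Sigma\|_\infty\le\lambda/2.\tag{5.3}$$

*Version (a).* By (2.1) and Lemma 1(ii),(iv), Proposition 2 applies to
$$f(y,y')=\sum_i\psi\big(\eta\langle y,Z_i\rangle\langle y',Z_i'\rangle\big)-N\eta\,y^\top\Sigma y'-\tfrac12\kappa N\eta^2(y^\top\Gamma y)(y'^\top\Gamma y').$$
For unit $u,v$, we have $\mathrm{KL}(\pi_{u,v},\pi_{0,0})=\beta$ and $\int y^\top\Gamma y\,d\pi_{u,v}\le\|\Gamma\|_\infty+\operatorname{tr}(\Gamma)/\beta\le18\hat a$, and likewise for $y'$. So, with probability at least $1-e^{-t}/2$, for all unit $u,v$,
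$$\mathcal E(u,v)-u^\top\Sigma v\le162\kappa\eta\hat a^2+\frac{\beta+t+\log2}{N\eta}\le\frac\lambda4,$$
provided $C_1$ is large. The left-hand side is odd in $u$, so its absolute value obeys the same bound. The definition of $\bar\Sigma$ gives (5.3).

*Version (b).* Apply Lemma 2 to $H_i=\operatorname{sym}(Z_i\otimes Z_i')$. By (5.2), $\|V\|_\infty\le65\kappa\hat a\hat b$ and $\operatorname{tr}(V)\le25\kappa\hat b^2$. By Markov's inequality, each of $F_\pm$ has an eigenvalue above $x$ with probability at most $25\kappa\beta x/\phi(x)$. This is at most $e^{-t}/4$ when $C_2$ is large. Outside these two events,
$$\|\bar\Sigma-\Sigma\|_\infty\le\frac\eta2\|V\|_\infty+\frac x{N\eta}\le\frac\lambda2 .$$

The bounds (3.4) and (3.5) follow from Proposition 4. For (3.4) we use $t\le n$. For (3.5) we use that $ab\log(e+b/a)$ is increasing in both $a$ and $b$.

It remains to deduce (3.3) from (5.3), by a variant of the argument in [14, 15]. Write $\bar\Sigma-\frac\lambda2I=\Sigma-R$, so that $0\preceq R\preceq\lambda I$. Then $\hat\Sigma=(\Sigma-R)_+$ is the Frobenius projection of $\Sigma-R$ onto $\mathcal S_p$. Thus $\hat\Sigma-\Sigma=(\Sigma-R)_--R$ is a difference of two matrices lying between $0$ and $\lambda I$. This proves the spectral norm bound.

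For $S\in\mathcal S_p$, the projection inequality reads
$$\|\hat\Sigma-\Sigma\|_2^2+\|\hat\Sigma-S\|_2^2\le\|S-\Sigma\|_2^2+2\langle R,S-\hat\Sigma\rangle .$$
Let $P^\perp$ be the projector onto the kernel of $S$. Then $\langle P^\perp RP^\perp,S-\hat\Sigma\rangle\le0$ and $\|R-P^\perp RP^\perp\|_2^2\le2\lambda^2\operatorname{rank}(S)$. The last term of the display is therefore at most $2\lambda^2\operatorname{rank}(S)+\|S-\hat\Sigma\|_2^2$. ∎

### 5.3. Proof of Proposition 4

We rely on Lemmas 3, 4 and 5, which are proved below. If $k=0$, then $b(B_0)=\mathbf b$. If $k\ge1$, let $\mathcal A_j$ be the event that $b(B_i)>24\mathbf b$ for all $i\le j$. Each round uses new observations, so Lemma 5 gives
$$\mathbb E\big[b(B_{j+1})\mathbf 1_{\mathcal A_{j+1}}\big]\le\mathbb E\big[(4\mathbf b+b(B_j)/6)\mathbf 1_{\mathcal A_j}\big]\le\tfrac13\mathbb E\big[b(B_j)\mathbf 1_{\mathcal A_j}\big].$$
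Since $b(B_0)\le2\mathbf b/\delta$, we get $\mathbb P(\mathcal A_J)\le3^{-J}/(12\delta)\le e^{-t}/12$.

The iterates are independent of the second subsample. Apply Lemma 3 to each of them, and Lemma 4 to $\hat a$. The total failure probability is at most $Cne^{-c\delta n}\le C'e^{L-c\delta n/2}$, which is less than $e^{-t}/4$ by (3.2). Outside all these events, $b(\hat B)\le\hat b\le120\min_jb(B_j)\le2880\,\mathbf b$, and $\hat a$ satisfies the stated bounds. ∎

In the next two lemmas we use a consequence of Hoeffding's inequality. If each of $h$ independent block averages lies in an interval with probability at least $0.7$, then their median lies in it with probability at least $1-e^{-0.08h}$.

**Lemma 3.** *Fix $B\in\mathcal F$ and compute $\hat b(B)$ from $m$ observations, with $\delta m\ge C$. Then $b(B)\le\hat b(B)\le120\,b(B)$ with probability at least $1-e^{-c\delta m}$.*

*Proof.* Let $b=b(B)$. The variable $|W|_2^2+\delta^{-1}|Y|_2^2$ has mean at most $6b$. So a block average exceeds $60b$ with probability at most $0.1$.

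For the lower bound, write $W=W^0-W^1$ with $W^0=\frac4\delta D_0(X-BX)$ and $W^1=\frac4\delta D_0(M-BX)$. Then
$$|W|_2^2+\delta^{-1}|Y|_2^2\ge U-|W^1|_2^2,\qquad U=\tfrac12|W^0|_2^2+\delta^{-1}|Y|_2^2 .$$
We have $\mathbb EU\ge b$. Minkowski's inequality over the coordinates and Assumption 1 give $\mathbb EU^2\le(4\kappa/\delta)(\mathbb EU)^2$. By Chebyshev's inequality, a block average of $U$ is below $3b/4$ with probability at most $0.1$.

By Lemma 1(i), $\mathbb E|W^1|_2^2\le b/50$, so a block average of $|W^1|_2^2$ exceeds $b/5$ with probability at most $0.1$. Altogether, each block average lies in $[b/2,60b]$ with probability at least $0.7$. ∎

**Lemma 4.** *Under (3.2), $\mathbf a\le\hat a\le C(\mathbf a+\mathbf b/n)$ with probability at least $1-4ne^{-c\delta n}$.*

*Proof.* Put $v=\max_j\Sigma_{jj}/\delta$ and $a'=\mathbf a+\operatorname{tr}(\Sigma)/(\delta n)$. By (3.1), $\operatorname{tr}(\Sigma)\le k\|\Sigma\|_\infty+\tau$, so $a'\le2\mathbf a+\mathbf b/n$. Let $h$ be the number of blocks; we have $h\ge2\vee c\delta n$.

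*Bounds on $\hat a_2$.* The variable $(Y^{(j)}/\delta)^2$ has mean $\Sigma_{jj}/\delta$ and second moment at most $(\kappa/\delta)(\Sigma_{jj}/\delta)^2$. Chebyshev's inequality for a coordinate of largest variance shows that $\hat a_2\ge v/2$ with probability at least $1-e^{-0.08h}$.

Let $x_j=\Sigma_{jj}/(\delta a')$. Then $x_j\le1$ and $\sum_jx_j\le n$. By Markov's inequality and a union bound over sets of blocks,
$$\mathbb P(\hat a_2>32a')\le\sum_j2^h(x_j/32)^{h/2}\le n8^{-h/2}.$$

*Lower bound on $\hat a$.* If $v>\|\Sigma\|_\infty/(64\kappa)$, then $\mathbf a\le65\kappa v\le130\kappa\hat a_2$. Otherwise let $u$ be a leading unit eigenvector of $\Sigma$. The Paley–Zygmund inequality gives $\mathbb P(\langle X,u\rangle^2\ge\|\Sigma\|_\infty/2)\ge1/(4\kappa)$. Also $\mathbb E\langle Y/\delta-X,u\rangle^2\le v$, so this square exceeds $\|\Sigma\|_\infty/8$ with probability at most $1/(8\kappa)$. Hence
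$$\mathbb P\big(\langle Y/\delta,u\rangle^2\ge\|\Sigma\|_\infty/8\big)\ge1/(8\kappa).$$
By Hoeffding's inequality, $\Phi(\|\Sigma\|_\infty/8)>1/(16\kappa)$ with probability at least $1-e^{-cn}$. Then $8\hat a_1\ge\|\Sigma\|_\infty$, and again $\hat a\ge\mathbf a$.

*Upper bound on $\hat a_1$.* We use a rounding argument in the spirit of [7]. Let $A=\sum_l\alpha_lw_l\otimes w_l$ be the spectral decomposition of a matrix of $\mathcal S_p$ with trace one. Let $u=\sum_l\epsilon_l\sqrt{\alpha_l}\,w_l$, with independent random signs $\epsilon_l$. This is a unit vector, and the Paley–Zygmund inequality gives $\mathbb P(\langle y,u\rangle^2\ge y^\top Ay/2)\ge1/12$ for every $y$. Consequently
$$\Phi(x)\le24\sup_{|u|_2=1}\frac1N\sum_i\min\big(1,\langle Y_i/\delta,u\rangle^2/x\big).$$
The covariance matrix of $Y/\delta$ has norm at most $a'$ and trace at most $na'$. The function $z\mapsto\min(1,z^2/x)$ is $2/\sqrt x$-Lipschitz. By symmetrization and contraction, the supremum has mean at most $a'/x+C\sqrt{a'/x}$. Take $x=C'a'$ with $C'$ large. The bounded differences inequality then gives $\Phi(x)\le1/(16\kappa)$ with probability at least $1-e^{-cn}$. ∎

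**Lemma 5.** *Assume (3.2) and $k\ge1$. Let $B^+$ be the result of one round of Step 1 started from a fixed $B\in\mathcal F$. If $c_0$ is small enough, then*
$$\mathbb E\,b(B^+)\le4\mathbf b+b(B)/6 .$$

*Proof.* By (3.2), $m\ge n/(24(L+t))$, so $\nu^2\le24c_0$. Moreover $\delta m=kL/\nu^2\ge L/\nu^2$. Write $b=b(B)$. For small $c_0$, Lemma 3 shows that
$$\frac\nu{120b}\le\eta\le\frac\nu b\tag{5.4}$$
with probability at least $1-\delta$. We always have $b(B^+)\le2\operatorname{tr}(\Sigma)/\delta$, so the complementary event contributes at most $2\operatorname{tr}(\Sigma)$ to $\mathbb Eb(B^+)$. From now on we condition on the first batch and assume (5.4).

Let $B^*$ attain the minimum defining $\tau$. Put $\Delta=B^+-B^*$ and $R^+=\langle I-B^+,\Sigma\rangle$. Set $A_i=M_i\otimes Z_i'+M_i'\otimes W_i$ and $H_i=\operatorname{sym}(W_i\otimes W_i')$, and define
$$E_1=\frac1m\sum_i(A_i-\mathbb EA_i),\qquad E_2=\frac1{m\eta}\sum_i\psi(\eta H_i)-\mathbb EH_1 .$$
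Since $\operatorname{sym}(A_i)+H_i=\operatorname{sym}(Z_i\otimes Z_i')$ has mean $\Sigma$, we have $G-\Sigma=\operatorname{sym}(E_1)+E_2$. By optimality of $B^+$, $\langle\Delta,G\rangle\ge0$, and so
$$R^+\le\tau+\langle\Delta,E_1\rangle+\langle\Delta,E_2\rangle .\tag{5.5}$$

*The term $E_1$.* Each product in $A_i$ has a prediction as its left factor, and predictions lie close to a space of dimension $k$. To use this, let $\rho=\tau+\delta b$ and $\Omega=\Sigma+(\rho/k)I$. Since $\Delta=(I-B^*)-(I-B^+)$ and $\|\Delta\|_2^2\le2k$,
$$\|\Omega^{1/2}\Delta\|_2^2\le2R^++2\tau+2\rho\le2R^++4\rho .$$
By (3.1), $\operatorname{tr}(\Omega^{-1}\Sigma)\le k+k\tau/\rho\le2k$. With Lemma 1(i), this gives
$$\mathbb E|\Omega^{-1/2}M|_2^2\le2\operatorname{tr}(\Omega^{-1}\Sigma)+\frac{2k}\rho\mathbb E|X-M|_2^2\le7k .$$
By Lemma 1(ii)–(iv),
$$\mathbb E\|\Omega^{-1/2}E_1\|_2^2\le\frac{2\kappa}m\cdot7k\,\big(\mathbb E|Z|_2^2+\mathbb E|W|_2^2\big)\le140\kappa\nu^2\delta b .$$
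Finally, $\langle\Delta,E_1\rangle\le\frac\nu2\|\Omega^{1/2}\Delta\|_2^2+\frac1{2\nu}\|\Omega^{-1/2}E_1\|_2^2$. Therefore
$$\mathbb E\langle\Delta,E_1\rangle\le\nu\,\mathbb ER^++2\nu\rho+70\kappa\nu\delta b .\tag{5.6}$$

*The term $E_2$.* Let $V$ and $F_\pm$ be as in Lemma 2, so that $\pm E_2=\eta V/2+F_\pm/(m\eta)$. By (5.2) and Lemma 1(iii),
$$\operatorname{tr}(V)\le25\kappa b^2,\qquad\langle B',V\rangle\le10\kappa\delta b^2\quad\text{for all }B'\in\mathcal F .$$
The factor $\delta$ in the second bound comes from incoherence.

We also have $x\le L+\delta\phi(x)$ for all real $x$. Indeed, for $x>L\ge1$,
$$x-L\le e^{x-L-1}\le\delta e^{x-2}\le\delta(1-2/e)e^x\le\delta\phi(x).$$
Hence $\langle B',F_\pm\rangle\le kL+\delta\operatorname{tr}\phi(F_\pm)$, simultaneously for all $B'\in\mathcal F$. Apply these bounds to $B^+$ with the sign $+$ and to $B^*$ with the sign $-$. Lemma 2 and (5.4) yield
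$$\mathbb E\langle\Delta,E_2\rangle\le60\kappa\eta\delta b^2+\frac{2kL}{m\eta}\le(60\kappa+240)\nu\delta b .\tag{5.7}$$

Combining (5.5)–(5.7), we get $\mathbb ER^+\le4\tau+750\kappa\nu\delta b$ when $\nu\le1/2$. Choose $c_0$ so that $750\kappa\nu\le1/6$. Since $b(B^+)\le\operatorname{tr}(\Sigma)+R^+/\delta$, removing the conditioning gives
$$\mathbb Eb(B^+)\le3\operatorname{tr}(\Sigma)+4\tau/\delta+b/6\le4\mathbf b+b/6 .\qquad∎$$

### 5.4. Proof of Theorem 2

Both lower bounds use the following form of Assouad's lemma (see [22]).

**Lemma 6.** *Let $\epsilon$ be uniform on $\{-1,1\}^d$, and let $\Sigma$ be a random covariance matrix with $y_l^\top\Sigma x=\Delta\epsilon_l$ for all $l\le d$. Here $\Delta>0$, the unit vector $x$ and the orthonormal vectors $y_l$ are fixed. Suppose that changing one sign changes the law of the data given $\epsilon$ by at most $1/4$ in total variation. Then every estimator satisfies*
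$$\mathbb P\big(\|\hat\Sigma-\Sigma\|_\infty\ge\Delta\sqrt{d/8}\big)\ge1/4 .$$

*Proof.* Estimate $\epsilon_l$ by the sign of $y_l^\top\hat\Sigma x$, and let $H$ be the fraction of wrong signs. Each sign is wrong with probability at least $3/8$, so $3/8\le\mathbb EH\le1/8+\mathbb P(H\ge1/8)$. Moreover $|(\hat\Sigma-\Sigma)x|_2^2\ge\Delta^2dH$. ∎

By Pinsker's inequality, the hypothesis holds if the corresponding Kullback–Leibler divergences are at most $1/8$.

Let $d_1=k\wedge(\lceil r\rceil+1)$, $s'=s\wedge\theta$ and $d_2=2\lceil\theta/s'\rceil$, with $d_2=0$ if $\theta=0$. Then $2\le d_1\le3r$ and $2\theta\le s'd_2\le4\theta$. By (4.1),
$$(1+s/\delta)(r+\theta/\delta)\le(2+s'/\delta)(d_1+2\theta/\delta).\tag{5.8}$$

Let $u_1,\dots,u_{d_1}$ be the normalized indicator vectors of disjoint blocks of $\lceil1/(s\wedge\mu)\rceil$ coordinates. Let $e_1,\dots,e_{d_2}$ be coordinate vectors outside these blocks. The condition on $p$ leaves enough room. We take
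$$X=\sum_{l\le d_1}\zeta_lu_l+\sqrt{s'}\sum_{l\le d_2}\zeta_l'e_l .$$
Let $\xi_0,\xi_1,\dots,\xi_1',\xi_2',\dots$ be independent standard normal variables. Unless stated otherwise, $\zeta_l=\xi_l$ and $\zeta_l'=\xi_l'$. We use one family for each term of the product in (5.8). The second is needed only if $\theta>0$, and the last two only if $s'>\delta$.

1. Let $\zeta_l=\xi_l+\omega\epsilon_l\xi_1$ for $2\le l\le d_1$, with $\omega^2=1/(16n)$. Even with complete data, changing one sign gives divergence $2n\omega^2=1/8$. Since $u_l^\top\Sigma u_1=\omega\epsilon_l$, Lemma 6 gives an error of at least $c\sqrt{d_1/n}$.

2. Let $\zeta_l'=\xi_l'+\omega\epsilon_l\xi_1$ for $l\le d_2$, with $\omega^2=1/(16\delta n)$. Reveal $\xi_1,\dots,\xi_{d_1}$ in every observation. A sign then affects a single coordinate, observed with probability $\delta$, so the divergence is at most $2n\delta\omega^2=1/8$. Since $e_l^\top\Sigma u_1=\sqrt{s'}\omega\epsilon_l$, the error is at least $c\sqrt{\theta/(\delta n)}$.

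3. Let $\zeta_1'=\xi_1'+\omega\sum_{l=1}^{d_1}\epsilon_l\xi_l$, with $\omega^2=1/(16\delta n)$. The divergence is bounded as in the second family. Since $u_l^\top\Sigma e_1=\sqrt{s'}\omega\epsilon_l$, the error is at least $c\sqrt{s'd_1/(\delta n)}$.

4. Let $\zeta_l'=\xi_l'+\omega\epsilon_l\xi_0$ for $l\le d_2$, where $\epsilon_l=1$ is fixed for $l\le d_2/2$ and
$$\omega^2=\tfrac14\min\big\{(n\delta^2d_2)^{-1/2},(s'd_2)^{-1}\big\}\le\tfrac14 .$$
Suppose that $\zeta_l'$ is observed together with $h$ other variables $\zeta_j'$. The law of the latter does not depend on $\epsilon_l$. Given them, $\zeta_l'$ is normal with mean $\omega\epsilon_l\hat\xi_0$ and a variance that is at least one and free of $\epsilon_l$. Here $\hat\xi_0$ is the conditional mean of $\xi_0$, and $\mathbb E\hat\xi_0^2=h\omega^2/(1+h\omega^2)$. Averaging over the masks, the divergence is at most $2n\delta^2d_2\omega^4\le1/8$. With $x=(d_2/2)^{-1/2}\sum_{l\le d_2/2}e_l$, we have $e_l^\top\Sigma x=s'\omega^2\sqrt{d_2/2}\,\epsilon_l$ for $l>d_2/2$. The error is at least $c\min\{1,\sqrt{s'\theta/(\delta^2n)}\}$.

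It remains to check membership in the class. In every family, all $\zeta_l$ and $\zeta_l'$ have variance at most $2$. Hence $\operatorname{tr}(\Sigma)\le14r$ and $\max_j\Sigma_{jj}\le2s$. The projector $\sum_lu_l\otimes u_l$ belongs to $\mathcal F$, so $\tau(\Sigma)\le2s'd_2\le8\theta$. Finally, $X$ is the image of a standard Gaussian vector under a contraction plus a matrix of Frobenius norm at most one, so $\|\Sigma\|_\infty\le4$.

Thus $\Sigma/14\in\mathcal C(r,s,\theta)$. Rescaling, choosing the family with the largest error and using (5.8) completes the proof. ∎

### 5.5. Proof of Theorem 3

We may assume $T(d_+)>0$. Then $p>d_+$, and both exceed any prescribed constant when $C_4$ is large.

*Construction.* Let $p_1=\lfloor p/2\rfloor$, $p_2=p-p_1$ and $u=p_1^{-1/2}(1,\dots,1)^\top\in\mathbb R^{p_1}$. Put $\tilde\gamma_1=1$ and $\tilde\gamma_l=\gamma_{l\vee d_+}$ for $l\ge2$, with $\gamma_l=0$ for $l>p$. Let $\epsilon$ be uniform on $\{-1,1\}^{p_2}$. Let $\Xi$ be an independent $p_2\times(p-1)$ standard Gaussian matrix, with columns indexed by $2,\dots,p$. Define
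$$A=\begin{pmatrix}u&0\\ \omega\epsilon&p^{-1/2}\Xi\end{pmatrix},\qquad\omega^2=\frac{T(d_+)}{192\,p\,\delta n}\le\frac1p,\qquad X_i=A\operatorname{diag}(\tilde\gamma)^{1/2}g_i,$$
where the $g_i$ are independent standard Gaussian vectors. Then $\Sigma=A\operatorname{diag}(\tilde\gamma)A^\top$ has lower left block $\omega\,\epsilon\otimes u$. This is the situation of Lemma 6, with $\Delta=\omega$ and $d=p_2$.

*Membership in the class.* By Proposition 3 and the bound $\mathbb P(\chi_d^2>40d)\le e^{-9d}$, the following hold together with probability at least $19/20$:

- $\|\Xi\|_\infty\le3\sqrt p$;
- the first $\lfloor p/20\rfloor$ columns of $\Xi$ have least singular value at least $\sqrt p/4$;
- $\sum_{l\le d}\Xi_{jl}^2\le40d$ for all $j$ and all $d\ge\log(2p)$.

On this event $\|A\|_\infty\le5$, so $\sigma_j(\Sigma)\le25\gamma_j$. Summation by parts gives
$$\sum_{l\ge2}\tilde\gamma_l\Xi_{jl}^2=\sum_{d\ge d_+}(\gamma_d-\gamma_{d+1})\sum_{l\le d}\Xi_{jl}^2\le40\,T(0),$$
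so all diagonal entries of $\Sigma$ are at most $41T(0)/p$.

For $d\ge\log(2p)$, let $A_d$ consist of the first $d\wedge p$ columns of $A$, and let $P$ be the projector onto their span. Then $\langle I-P,\Sigma\rangle\le25T(d)$. If $d>p/20$, then $P_{jj}\le1\le20d/p$. If $d\le p/20$ and $x=(x_1,x')\in\mathbb R^d$, then
$$|A_dx|_2\ge|x_1|\qquad\text{and}\qquad|A_dx|_2\ge|x'|_2/4-|x_1|,$$
so $|x|_2\le9|A_dx|_2$. The rows of $A_d$ have squared norm at most $41d/p$, and hence $P_{jj}\le81\cdot41\,d/p$. Thus $\Sigma/41\in\mathcal D(\gamma)$ when $C_3\ge81\cdot41$.

*An inverse moment.* Let $G$ be an $h\times(p-1)$ standard Gaussian matrix with $1\le h\le d_+/2$. Put $\Lambda=\operatorname{diag}(\tilde\gamma_2,\dots,\tilde\gamma_p)$ and $K=G\Lambda G^\top$, which is almost surely invertible. We claim that
$$\mathbb E(K^{-1})_{jj}\le3/T(d_+).\tag{5.9}$$

Indeed, $1/(K^{-1})_{jj}$ is the squared distance from row $j$ of $G\Lambda^{1/2}$ to the span of the other rows. Given those rows, it is a Gaussian quadratic form whose matrix differs from $\Lambda$ by rank at most $h-1$. By interlacing, the $l$-th eigenvalue of this matrix is at least $\tilde\gamma_{l+h}$.

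Grouping the terms in threes, the form is at least $\sum_{i\ge1}\tilde\gamma_{3i+h}\chi_i$, where the $\chi_i$ are $\chi^2_3$ variables. The weights sum to at least $T(d_+)/3$, and $\mathbb E\chi_i^{-1}=1$. Convexity of $x\mapsto1/x$ gives (5.9).

*Total variation.* Change the sign $\epsilon_j$. We condition on variables whose law does not depend on $\epsilon$, chosen according to the shape of the data matrix.

Suppose $n\le p$. Condition on the masks and on all the $g_i$. The columns of the data matrix are then independent, and $\epsilon_j$ affects only one of them. Let $S$ be the set of rows in which this column is observed. Its observed part has law $\mathcal N(\omega\epsilon_jz,K/p)$, where $z=(g_i^{(1)})_{i\in S}$ and $K$ is built as above from the other coordinates of $(g_i)_{i\in S}$. The conditional divergence is $2\omega^2p\,z^\top K^{-1}z$, and $z$ is independent of $K$ given $S$. Let $\mathcal B=\{|S|>d_+/2\}$. Then $\mathbb P(\mathcal B)\le e^{2\delta n-d_+/2}\le1/8$.

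Suppose $p<n$. Condition on the masks, on $\Xi$ and on the $g_i^{(1)}$. The rows are then independent. Let $S_i$ be the set of observed coordinates of row $i$ among the last $p_2$, and build $K_i$ from the corresponding rows of $\Xi$. The conditional divergence is
$$2\omega^2p\sum_{i:\,j\in S_i}(g_i^{(1)})^2(K_i^{-1})_{jj}.$$
Let $\mathcal B=\{\max_i|S_i|>d_+/2\}$. Then $\mathbb P(\mathcal B)\le ne^{2\delta p-d_+/2}\le1/8$.

In both cases $\mathcal B$ depends only on the masks. By (5.9), the expected conditional divergence outside $\mathcal B$ is at most $6\omega^2p\,\delta n/T(d_+)=1/32$. By the inequalities of Pinsker and Jensen, the total variation distance is at most $1/8+\sqrt{1/64}=1/4$.

Lemma 6 now gives an error of at least $\omega\sqrt{p_2/8}\ge c\sqrt{T(d_+)/(\delta n)}$ with probability at least $1/4$. Discarding the event $\Sigma/41\notin\mathcal D(\gamma)$ leaves probability at least $1/5$, and rescaling concludes. ∎
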